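\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The constant in the $L^2_T$-error bound for time-limited balanced truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-limited balanced truncation reduces a linear system with the aim of accuracy on an interval $[0,T]$. Redmann's $L^2_T$-error bound for this method contains a constant $c_T$ that is defined through inverse Gramians. We ask how large $c_T$ can be if only the decay rates $a_1,\dots,a_n$ of the modes are known. The answer is governed by
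\[
V(T)=\max_{\beta\ge0}\Big\{\sum_{j}\Big(\sqrt{a_j^2+\beta^2}-a_j\Big)-\tfrac14T\beta^2\Big\}.
\]
For all asymptotically stable, reachable and observable systems and $0<\eps\le\frac12$, we show that $\log c_T\le\frac T2V((1-\eps)T)+K_\eps$, where $K_\eps$ depends on $\eps$ alone. If the eigenvalues are real and there is a single input or a single output, then also $\log c_T\ge\frac T2V((1+\eps)T)-\frac1{8\eps}$. It follows that $T_*=2\sum_j1/a_j$ is the sharp threshold for bounds on $c_T$ that do not depend on the order. The lower bound concerns the constant, not the reduction error itself.
\end{abstract}

\section{Introduction}\label{secintro}

Spatial discretizations of evolution equations lead to linear systems of large order, and model order reduction replaces them by small ones. An error bound for such a reduction is most useful if its constants stay under control when the discretization is refined. We examine this point for time-limited balanced truncation (BT), a method due to Gawronski and Juang \cite{GJ}.

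Consider the reachable and observable system
\begin{equation}\label{system}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t),
\end{equation}
with $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and a Hurwitz matrix $A\in\R^{n\times n}$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, ordered so that the \emph{decay rates} $a_j:=-\re\lambda_j$ are nondecreasing. The time-limited Gramians are
\[
P_T=\int_0^T\e^{At}BB^\top\e^{A^\top t}dt,\qquad Q_T=\int_0^T\e^{A^\top t}C^\top C\e^{At}dt,
\]
and $\sigma_{T,1}\ge\dots\ge\sigma_{T,n}$ are the square roots of the eigenvalues of $P_TQ_T$. Time-limited BT balances these Gramians and keeps the first $r$ states. Redmann \cite{Red} proved that the reduced output $y_r$ satisfies
\begin{equation}\label{redmann}
\|y-y_r\|_{L^2_T}\le2c_T\,(\sigma_{T,r+1}+\dots+\sigma_{T,n})\,\|u\|_{L^2_T},
\end{equation}
where $L^2_T=L^2(0,T)$ and
\begin{equation}\label{defc}
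\log c_T=\frac T2\max\Big\{\|C\e^{AT}Q_T^{-1/2}\|_2^2,\ \|B^\top\e^{A^\top T}P_T^{-1/2}\|_2^2\Big\}.
\end{equation}
He observed that $c_T\to1$ for a fixed system as $T\to\infty$, and concluded that the singular values can guide the choice of $r$ once $T$ is large enough. How large is large enough, and what happens before that? Since (\ref{defc}) involves the inverses of two typically ill-conditioned matrices, it is not evident that the decay rates suffice to answer this. We show that they do, by means of
\begin{equation}\label{defV}
V(T):=\max_{\beta\ge0}\Big\{\sum_{j=1}^n\Big(\sqrt{a_j^2+\beta^2}-a_j\Big)-\frac{T\beta^2}4\Big\},\qquad T_*:=\sum_{j=1}^n\frac2{a_j}.
\end{equation}
The function $V$ vanishes exactly on $[T_*,\infty)$. Our main result is that, for $0<\eps\le\frac12$ and an absolute constant $K$,
\begin{equation}\label{main}
\frac T2V\big((1+\eps)T\big)-\frac1{8\eps}\ \le\ \log c_T\ \le\ \frac T2V\big((1-\eps)T\big)+K\,\frac{\log^2(1/\eps)}{\eps^3}.
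\end{equation}
The upper bound holds for every system (\ref{system}). Its remainder does not depend on $n$, $m$, $p$, the frequencies $\im\lambda_j$ or the nonnormality of $A$. The lower bound holds whenever the eigenvalues are real and $\min\{m,p\}=1$. Hence the upper bound is sharp for every list of decay rates, up to the change of horizon and the remainders in (\ref{main}).

\smallskip
Error bounds of $\mathcal H_2$-type for time-limited BT are given in \cite{DK,RK}. The difference between finite and infinite Gramians is estimated in \cite{Kue}, and small-time expansions of the Gramian of a fixed system are derived in \cite{TZ}. The closest results on the quantities in (\ref{defc}) that we know come from the theory of exponential sums. An inequality of Denisov and Erd\'elyi \cite[(1.5)]{Erd}, which improves on work of Hal\'asz and K\'os, translates into $\log c_T\le\pi^2n^2/8$. For real eigenvalues, \cite[Theorem 4.1]{Erd} gives $n^2/2$. Neither bound uses the decay rates. Furthermore, \cite[Theorem 3.1]{Erd} shows that $Q_T$ is close to $Q_\infty$ for large $n$ and $T\ge4.5\,n/a_1$, whereas $T_*\le2n/a_1$. Zhang \cite{Zha} recently obtained extrapolation bounds of optimal order for purely imaginary exponents, again in terms of $n$ only.

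For real eigenvalues and one output, $\det Q_T/\det Q_\infty$ is the distribution function of the largest eigenvalue of a generalized Wishart matrix, or of a last passage time \cite{DW}. In that setting $T_*$ is the familiar location of the spectral edge. For equal rates, $V$ agrees up to sign with the derivative of the large deviation exponent computed in \cite{VMB}. This probabilistic representation does not cover general complex spectra or several outputs.

\smallskip
Our proof borrows three ideas. Assigning to each mode a factor with its own share of the horizon goes back to the constructions of Hal\'asz type described in \cite{Erd}. Comparison with an exponentially weighted half-line is used in \cite{Erd,Zha}. The slit domain behind (\ref{defV}) is the half-plane analogue of the one used for polynomials with a multiple zero on the unit circle \cite{LSV,ST}. We combine these ideas through a subharmonic function of all minors of a transfer matrix and a Kalman filter, which avoids any loss in the leading constant.

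The upper bound is proved in Section \ref{secupper} and the lower bound in Section \ref{seclower}. Both are evaluated for two examples in Section \ref{secexamples}.

\section{Growth of the Gramians and upper bound for $c_T$}\label{secupper}

In this section, $(C,A)$ is an observable pair of possibly complex matrices, and $A$ is Hurwitz. We write $w(s):=\det(sI-A)$ and study
\[
\kappa(T):=\|C\e^{AT}Q_T^{-1/2}\|_F^2=\frac{d}{dT}\log\det Q_T,\qquad Q_T=\int_0^T\e^{A^*t}C^*C\e^{At}dt.
\]
This quantity is invariant under state space transformations. It dominates the first term in the maximum in (\ref{defc}) and equals it if $p=1$. The second term is treated by passing to the pair $(B^\top,A^\top)$.

For $\Phi\in L^2(0,T;\CC^{p\times p})$ let $\|\Phi\|^2:=\int_0^T\|\Phi(t)\|_F^2dt$. We call $\Phi$ a \emph{predictor} of length $T$ if
\[
C=\int_0^T\Phi(t)\,C\e^{-At}dt.
\]

\begin{lemma}\label{lempred}
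\textup{(i)} The number $\kappa(T)$ is the minimum of $\|\Phi\|^2$ over all predictors of length $T$. In particular, $\kappa$ is nonincreasing.

\textup{(ii)} Let $A=\diag(A_1,A_2)$. For $i=1,2$, suppose that $\kappa_i$ is an upper bound for $\kappa(T_i)$ for all observable pairs with state matrix $A_i$. Then
\[
\sqrt{\kappa(T_1+T_2)}\le\sqrt{\kappa_2}+\big(1+\sqrt{T_2\kappa_2}\big)\sqrt{\kappa_1}.
\]
\end{lemma}
\begin{proof}
The columns of $C\e^{A(T-\cdot)}Q_T^{-1/2}$ are orthonormal in $L^2(0,T;\CC^p)$. Bessel's inequality, applied to each row of an arbitrary $\Phi$, gives
\begin{equation}\label{bessel}
\Big\|\int_0^T\Phi(t)\,C\e^{A(T-t)}dt\;Q_T^{-1/2}\Big\|_F\le\|\Phi\|.
\end{equation}
For a predictor, the left side equals $\sqrt{\kappa(T)}$. Equality is attained by the predictor
\begin{equation}\label{optpred}
\Phi_T(t):=C\e^{AT}Q_T^{-1}\e^{A^*(T-t)}C^*,\qquad\|\Phi_T\|^2=\tr\Phi_T(0)=\kappa(T).
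\end{equation}
Monotonicity follows by extending predictors by zero.

For (ii), write $C=(C_1,C_2)$. Both pairs $(C_i,A_i)$ are observable. Take a predictor $\Phi_1$ of length $T_1$ for $(C_1,A_1)$ with $\|\Phi_1\|^2\le\kappa_1$, and set $\tilde C_2:=C_2-\int_0^{T_1}\Phi_1(t)C_2\e^{-A_2t}dt$. The pair $(\tilde C_2+\theta C_2,A_2)$ is observable for all but finitely many $\theta$, because some maximal minor of its observability matrix is a nonzero polynomial in $\theta$. A weak limit of optimal predictors as $\theta\to0$ yields a predictor $\Phi_2$ of length $T_2$ for $(\tilde C_2,A_2)$ with $\|\Phi_2\|^2\le\kappa_2$. Checking both blocks shows that $\Phi_1+\Phi_2-\Phi_2*\Phi_1$ is a predictor of length $T_1+T_2$ for $(C,A)$. The claim follows from Young's inequality $\|\Phi_2*\Phi_1\|\le\sqrt{T_2}\,\|\Phi_2\|\,\|\Phi_1\|$.
\end{proof}

We also need (\ref{defV}) for rates of either sign. Put $g(b,\beta):=\sqrt{b^2+\beta^2}-b$, and for $b\in\R^n$ let $V_b(T):=\max_{\beta\ge0}\{\sum_jg(b_j,\beta)-T\beta^2/4\}$, so that $V=V_a$.

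\begin{lemma}\label{lemV}
\textup{(i)} With $\rho_j:=\sqrt{b_j^2+\beta^2}$, the maximizer $\beta_T$ in $V_b(T)$ is the smallest $\beta\ge0$ with $\sum_j2/\rho_j\le T$. For this $\beta$,
\begin{equation}\label{Vsum}
V_b(T)=\sum_{j=1}^n\frac{(\rho_j-b_j)^2}{2\rho_j}.
\end{equation}

\textup{(ii)} $V(T)$ and $TV(T)$ are nonincreasing in $T$ and in each $a_j$.

\textup{(iii)} If $b_j=a_j-\gamma$ with $\gamma>0$, then $\sqrt{V_b(T)}\le\sqrt{V(T)}+\gamma\sqrt T/2$.
\end{lemma}
\begin{proof}
The expression to be maximized is strictly concave in $\beta^2$, with derivative $\frac14(\sum_j2/\rho_j-T)$. This identifies $\beta_T$ and shows that $T\beta_T^2/4=\sum_j\beta_T^2/(2\rho_j)$. Since $\rho_j-b_j-\beta^2/(2\rho_j)=(\rho_j-b_j)^2/(2\rho_j)$, we get (\ref{Vsum}). Part (ii) holds because $g$ is nonincreasing in $b$ and $TV_a(T)=V_{Ta}(1)$.

For (iii), let $0<\theta<1$ and $g_j:=g(b_j,\beta)$. Then
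\[
g_j^2+2a_jg_j=\beta^2+2\gamma g_j\le\beta^2+\theta g_j^2+\gamma^2/\theta.
\]
Thus $x=(1-\theta)g_j$ satisfies $x^2+2a_jx\le\tilde\beta^2:=(1-\theta)(\beta^2+\gamma^2/\theta)$, and so $x\le g(a_j,\tilde\beta)$. Summing over $j$ gives $V_b(T)\le\frac{V(T)}{1-\theta}+\frac{\gamma^2T}{4\theta}$. It remains to take the infimum over $\theta$.
\end{proof}

We begin with the horizons beyond $T_*$, where a classical Blaschke product argument suffices.

\begin{lemma}\label{lemfast}
For $T\ge T_*$ and $0<\eps\le\frac12$, we have
\[
\log\frac{\det Q_\infty}{\det Q_{T_*+2\eps T}}\le\eps^{-3/2}\e^{-\eps^{3/2}a_1T},\qquad T\kappa(T_*+3\eps T)\le\eps^{-5/2}\e^{-\eps^{3/2}a_1T}.
\]
\end{lemma}
\begin{proof}
Choose coordinates with $Q_\infty=I$. Then $Q_t=I-\e^{A^*t}\e^{At}$ and $\|\e^{At}x\|_2^2=\int_t^\infty\|C\e^{A\tau}x\|_2^2d\tau$. Fix $j$, put $\gamma:=\sqrt\eps\,a_j$, and let $x$ lie in an invariant subspace of codimension $j-1$ belonging to $\lambda_j,\dots,\lambda_n$. The function
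\[
C(sI-A)^{-1}x\,\prod_{i\ge j}\frac{s-\lambda_i}{s+\bar\lambda_i}
\]
is strictly proper and has no poles in $\re s\le0$. Its $L^2$-norm on the line $\re s=-\gamma$ is therefore at most its norm on $\re s=0$. The product has modulus one on the latter line. On the former, its modulus is at least
\[
\prod_{i\ge j}\frac{a_i-\gamma}{a_i+\gamma}\ge\e^{-\gamma(1+\eps)T_*},
\]
since $\log\frac{1+v}{1-v}\le2v(1+v^2)$ for $0\le v\le2^{-1/2}$. By Plancherel's theorem,
\[
\int_0^\infty\e^{2\gamma\tau}\|C\e^{A\tau}x\|_2^2d\tau\le\e^{2\gamma(1+\eps)T_*}\|x\|_2^2.
\]
For $t:=T_*+2\eps T$ and $\theta:=\eps^{3/2}$, the min-max principle shows that the $j$th singular value $s_j$ of $\e^{At}$ is at most $\e^{-\theta a_jT}$. From $T\ge T_*\ge2j/a_j$ we get $s_j^2\le\e^{-\theta a_1T}\e^{-2\theta j}$. As $-\log(1-v)$ is convex and vanishes at zero,
\[
-\log\det Q_t=-\sum_j\log(1-s_j^2)\le-\e^{-\theta a_1T}\int_0^\infty\log(1-\e^{-2\theta v})\,dv=\frac{\pi^2}{12\theta}\e^{-\theta a_1T}.
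\]
This proves the first claim. The second follows from $\eps T\kappa(t+\eps T)\le\int_t^\infty\kappa=-\log\det Q_t$.
\end{proof}

For shorter horizons, we replace the Blaschke product by the following function.

\begin{lemma}\label{lemF}
Let $\beta,\gamma>0$, $b_j:=a_j-\gamma$ and $\rho_j:=\sqrt{b_j^2+\beta^2}$, and assume that $\sum_j2/\rho_j\le T$. There is a function $F$, holomorphic off the line $\re s=-\gamma$, such that
\begin{enumerate}
\item[\textup{(i)}] $\log|F/w|$ extends to a finite, continuous, subharmonic function on $\CC$;
\item[\textup{(ii)}] $|F(s)|\le1$ for $\re s\ge-\gamma$, and $|\e^{Ts}F(s)|\le1$ for $\re s\le0$;
\item[\textup{(iii)}] $F(s)=1-\Lambda/s+O(s^{-2})$ as $s\to+\infty$, where $\Lambda:=\sum_j(\rho_j-b_j)^2/(2\rho_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta=\zeta(z)$ be the square root of $z^2+\beta^2$ with $\re\zeta\ge0$. It is holomorphic off the slits $\{\ii\omega:|\omega|\ge\beta\}$, on which it is purely imaginary. For $b\in\R$ and $\rho=\sqrt{b^2+\beta^2}$, define
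\[
f_b(z):=\frac{z+b}{\zeta+\rho}\,\e^{(\zeta-z)/\rho},\qquad F(s):=\prod_{j=1}^nf_{b_j}(s+\gamma-\ii\im\lambda_j).
\]
The numerator of the $j$th factor is $s-\lambda_j$. For (i), it thus suffices to show that $\psi(\zeta(z))$ is continuous and subharmonic, where $\psi(\zeta):=\re\zeta/\rho-\log|\zeta+\rho|$. It is continuous because $\psi(\ii k)=\psi(-\ii k)$ for real $k$, and it is harmonic off the slits. The derivative of $\psi(\zeta)-\psi(-\zeta)$ with respect to $\re\zeta$ at $\zeta=\ii k\ne0$ is
\[
\frac2\rho-\frac{2\rho}{\rho^2+k^2}>0.
\]
Near an interior point of a slit, $\psi(\zeta(z))$ is therefore the maximum of the two harmonic functions given by the two local branches of the root. The points $\pm\ii\beta$ are removable by continuity. This proves (i).

For $z=\ii\omega$ we have $|z+b|^2=\rho^2-\zeta^2$. Hence $|f_b|=1$ on the slits. For $|\omega|<\beta$ we have $0<\zeta\le\rho$ and $|f_b|^2=\frac{\rho-\zeta}{\rho+\zeta}\e^{2\zeta/\rho}\le1$. At infinity, $f_b(z)\to1$ in the right half-plane and $f_b(z)\e^{2z/\rho}\to-1$ in the left half-plane. By the maximum principle, each of these functions has modulus at most one in its half-plane. Taking products gives (ii). Finally, $\zeta=z+\beta^2/(2z)+O(z^{-3})$ in the right half-plane, so that $f_b(z)=1-(\rho-b-\frac{\beta^2}{2\rho})/z+O(z^{-2})$. This yields (iii).
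\end{proof}

The next lemma is the central estimate. It still depends on $n$, but $\gamma h$ only has to grow like $\log n$ to compensate for this.

\begin{lemma}\label{lemkey}
For all $T,h,\gamma>0$ with $\gamma h\ge2$, we have
\[
\kappa(T+2h)\le\bigg[\Big(\sqrt{V(T)}+\frac{\gamma\sqrt T}2\Big)^2+\frac1{T+h}\bigg]\Big(1+100\,n^2\,\frac{T+h}h\,\e^{-2\gamma h}\Big).
\]
\end{lemma}
\begin{proof}
Let $b_j=a_j-\gamma$, take $\beta$ larger than the maximizer $\beta_T$ in $V_b(T)$, and let $F$ and $\Lambda$ be as in Lemma \ref{lemF}. Put $\tau:=T+h$ and choose coordinates with $Q_\tau=I$.

\emph{Step 1: a subharmonic function.} For a matrix $X$ with singular values $s_i(X)$, define
\[
d(X):=\prod_i\big(1+s_i(X)\big)-1=\sum_{k\ge1}\|{\wedge^k}X\|_*,
\]
where ${\wedge^k}X$ is the matrix of $k\times k$ minors and $\|\cdot\|_*$ is the nuclear norm. For $|\theta|\le1$ we have
\begin{equation}\label{dprop}
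\begin{gathered}
d(\theta X)\le|\theta|\,d(X),\qquad\det(I+XX^*)\le1+d(X)^2,\\
d(X+X')\le d(X)+\big(1+d(X)\big)\,d(X').
\end{gathered}
\end{equation}
The first two inequalities follow by expanding the products, and the third is Lemma \ref{rotfeld}. Set
\[
H_t(s):=C\e^{At}(sI-A)^{-1},\qquad\delta:=\frac1{2n\sqrt\tau},\qquad W_t:=|F|\;d(\delta H_t).
\]
By the Cauchy--Binet formula and Jacobi's formula for the minors of an inverse, $w\,{\wedge^k}H_t$ is a polynomial for every $k$. Hence $|w|\,d(\delta H_t)$ is a norm of a vector-valued polynomial, and its logarithm is subharmonic. With Lemma \ref{lemF}(i), it follows that $W_t^2$ and $|\e^{Ts}|^2W_t^2$ are continuous and subharmonic on $\CC$. By Lemma \ref{lemF}(ii), they are $O(|s|^{-2})$ in $\re s\ge-\gamma$ and in $\re s\le0$, respectively. The norms
\[
M_t(x):=\Big(\frac1{2\pi}\int_\R W_t(x+\ii\omega)^2d\omega\Big)^{1/2},\qquad-\gamma\le x\le0,
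\]
are thus finite, and Lemma \ref{poisson} in these two half-planes gives
\begin{equation}\label{lines}
M_\tau(0)\le M_\tau(-\gamma),\qquad\e^{-\gamma T}M_0(-\gamma)\le M_0(0).
\end{equation}

\emph{Step 2: a bound on the line $\re s=-\gamma$.} We have
\[
H_0(s)-\e^{-s\tau}H_\tau(s)=\int_0^\tau\e^{-st}C\e^{At}dt=:D(s).
\]
Let $X$ denote either $D(s)$ on $\re s=0$ or $\e^{s\tau}D(s)$ on $\re s=-\gamma$. Since $Q_\tau=I$, the Cauchy--Schwarz inequality gives $\|X\|_2\le\sqrt\tau$, and Plancherel's theorem gives $\frac1{2\pi}\int\|X\|_F^2d\omega\le n$. As $X$ has rank at most $n$, we obtain $\delta\|X\|_*\le\frac12$. Using $1+d(\delta X)\le\e^{\delta\|X\|_*}$, we find
\[
1+d(\delta X)\le\sqrt\e,\qquad d(\delta X)\le2\delta\sqrt n\,\|X\|_F,\qquad\frac1{2\pi}\int_\R d(\delta X)^2d\omega\le\frac1\tau.
\]
Because $|F|\le1$ on both lines, (\ref{dprop}) now implies
\[
M_0(0)\le\tau^{-1/2}+\sqrt\e\,M_\tau(0),\qquad M_\tau(-\gamma)\le\tau^{-1/2}+\sqrt\e\,\e^{-\gamma\tau}M_0(-\gamma).
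\]
Together with (\ref{lines}), this shows that $\mu:=\e^{-\gamma T}M_0(-\gamma)$ satisfies $\mu\le(1+\sqrt\e)\tau^{-1/2}+\e^{1-\gamma h}\mu$. Since $\gamma h\ge2$, we conclude that $\mu\le5\tau^{-1/2}$. For $q:=\delta\e^{-\gamma T}/5$, the first inequality in (\ref{dprop}) yields
\begin{equation}\label{small}
\frac1{2\pi}\int_\R\big(|F|\,d(qH_0)\big)^2(-\gamma+\ii\omega)\,d\omega\le\frac1\tau.
\end{equation}

\emph{Step 3: a Kalman filter.} By Lemma \ref{riccati}, there is $Y\ge0$ with
\begin{equation}\label{are}
(A+\gamma I)Y+Y(A+\gamma I)^*-LL^*+q^2I=0,\qquad L:=YC^*,
\end{equation}
such that $A+\gamma I-LC$ is Hurwitz. We estimate $J:=\tr(CYC^*)$. On $\re s=-\gamma$, equation (\ref{are}) reads $(sI-A)Y+Y(sI-A)^*+LL^*=q^2I$. Multiplying by $H_0$ from the left and by $H_0^*$ from the right gives the return difference identity
\[
(I+H_0L)(I+H_0L)^*=I+q^2H_0H_0^*.
\]
Let $\Delta(s):=\det(I+H_0(s)L)=\det(sI-A+LC)/w(s)$. Then $F\Delta$ is holomorphic and bounded in $\re s>-\gamma$, and its modulus is continuous up to the boundary. There, (\ref{dprop}) gives $|F\Delta|^2\le1+|F|^2d(qH_0)^2$. By Lemma \ref{poisson} and (\ref{small}),
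\[
|(F\Delta)(x-\gamma)|^2\le1+\frac2{x\tau},\qquad x>0.
\]
Since $\Delta(s)=1+J/s+O(s^{-2})$, the left side equals $1+2(J-\Lambda)/x+O(x^{-2})$ as $x\to\infty$. Consequently,
\begin{equation}\label{Jbound}
J\le\Lambda+1/\tau.
\end{equation}

\emph{Step 4: return to the time domain.} Put $Z(t):=C\e^{(A-LC)t}$. Equation (\ref{are}) is a Lyapunov equation for $Y$ with coefficient $A+\gamma I-LC$ and constant term $LL^*+q^2I$. Hence $J=J_1+J_2$, where
\[
J_1:=\int_0^\infty\e^{2\gamma t}\|Z(t)L\|_F^2dt,\qquad J_2:=q^2\int_0^\infty\e^{2\gamma t}\|Z(t)\|_F^2dt.
\]
There is therefore some $t\in[\tau,\tau+h]$ with
\[
\|Z(t)\|_F^2\le\chi J_2,\qquad\chi:=\frac{\e^{-2\gamma\tau}}{q^2h}=100\,n^2\,\frac\tau h\,\e^{-2\gamma h}.
\]
Variation of constants gives $C\e^{At}=Z(t)+\int_0^tZ(v)L\,C\e^{A(t-v)}dv$. We multiply by $Q_t^{-1/2}$ and use $Q_t\ge I$ and (\ref{bessel}). This leads to
\[
\kappa(\tau+h)\le\kappa(t)\le\big(\sqrt{\chi J_2}+\sqrt{J_1}\big)^2\le(1+\chi)J.
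\]
Insert (\ref{Jbound}) and let $\beta\downarrow\beta_T$. Then $\Lambda\to V_b(T)$ by (\ref{Vsum}), and Lemma \ref{lemV}(iii) completes the proof.
\end{proof}

To remove the dependence on $n$, we apply Lemma \ref{lemkey} to the slow modes only and Lemma \ref{lemfast} to the rest.

\begin{theorem}\label{thmupper}
There is an absolute constant $K$ such that, for every observable pair $(C,A)$ with $A$ Hurwitz, all $T>0$ and $0<\eps\le\frac12$,
\[
\frac d{dT}\log\det Q_T=\kappa(T)\le V\big((1-\eps)T\big)+\frac KT\,\frac{\log^2(1/\eps)}{\eps^3}.
\]
\end{theorem}
\begin{proof}
Set
\[
\eta:=\frac\eps{64},\quad S:=\frac T{1+11\eta},\quad h:=\eta S,\quad\nu:=\sqrt{SV(S)},\quad\bar a:=\frac{1+\nu}{\eta^2S}.
\]
Let $\beta$ be the maximizer in $V(S+h)$ and $\rho_j=\sqrt{a_j^2+\beta^2}$. From $V(S)\ge V(S+h)+h\beta^2/4$ we get $S\beta\le2\nu/\sqrt\eta$, and thus $\beta\le2\eta^{3/2}\bar a$. In particular, $\rho_j\le(1+\eta)\max\{a_j,\bar a\}$.

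We transform $A$ to $\diag(A_1,A_2)$, where $A_1$ has the eigenvalues with $a_j\le\bar a$. If a block is empty, the corresponding part of the argument is omitted. Let $\tau_i$ be the sum of $2/\rho_j$ over the eigenvalues of $A_i$. By Lemma \ref{lemV}(i), $\tau_1+\tau_2\le S+h$.

The order $N$ of $A_1$ satisfies $N\le\frac12(S+h)(1+\eta)\bar a\le\eta^{-2}(1+\nu)$. Let $V_1$ be the function (\ref{defV}) for $A_1$. By Lemma \ref{lemV}(i), $\beta$ is also the maximizer in $V_1(\tau_1)$. Since all terms in (\ref{Vsum}) are nonnegative, $V_1(\tau_1)\le V(S+h)\le\nu^2/S$. We apply Lemma \ref{lemkey} to $A_1$ with horizon $\tau_1$ and
\[
\gamma h:=\log\big(20\eta^{-3}(1+\nu)\big)\ge2.
\]
As $\tau_1+h\le2S$, the last factor in that lemma is at most $1+200N^2\eta^{-1}\e^{-2\gamma h}\le1+\eta$. Moreover, $1+\nu\le\eta^{-2}\e^{\eta^2\nu}$ implies $\gamma S\le\eta\nu+\eta^{-1}\log(20\eta^{-5})$. At the horizon $T_1:=\tau_1+2h$, we thus obtain a bound $\kappa_1$ for all observable pairs with state matrix $A_1$ such that
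\[
\sqrt{S\kappa_1}\le(1+\eta)\big(\nu+\gamma S+\eta^{-1/2}\big)\le(1+\eta)^2\nu+K_1\eta^{-1}\log(1/\eta).
\]
Here and below, the $K_i$ are absolute constants.

For $A_2$, the sum of $2/a_j$ is at most $(1+\eta)\tau_2\le\tau_2+2h\le2S$. We apply Lemma \ref{lemfast} with $(T,\eps)$ replaced by $(2S,\eta)$. At the horizon $T_2:=\tau_2+8h\le2S$, it gives a bound $\kappa_2$ with
\[
2S\kappa_2\le\eta^{-5/2}\e^{-2/\sqrt\eta}\le\eta^2,
\]
where the last inequality holds because $\eta\le1/128$.

Since $T_1+T_2\le S+11h=T$, Lemma \ref{lempred} shows that
\[
\sqrt{S\kappa(T)}\le(1+\eta)^3\nu+K_2\eta^{-1}\log(1/\eta).
\]
Squaring, with $(x+x')^2\le(1+\eta)x^2+2x'^2/\eta$, gives
\[
\kappa(T)\le(1+\eta)^7V(S)+K_3T^{-1}\eta^{-3}\log^2(1/\eta).
\]
By Lemma \ref{lemV}(ii), $(1+\eta)^7V(S)\le V((1+\eta)^{-7}S)\le V((1-18\eta)T)\le V((1-\eps)T)$.
\end{proof}

We now return to time-limited BT. Let $\sigma_{\infty,i}\ge\sigma_{T,i}$ denote the Hankel singular values.

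\begin{corollary}\label{corupper}
The upper bound in \textup{(\ref{main})} holds for every system \textup{(\ref{system})}, all $T>0$ and $0<\eps\le\frac12$. If $T_*\le(1-3\eps)T$, then also
\[
\log c_T\le\tfrac12\,\eps^{-5/2}\e^{-\eps^{3/2}a_1T},\qquad\sum_{i=1}^n\log\frac{\sigma_{\infty,i}}{\sigma_{T,i}}\le\eps^{-3/2}\e^{-\eps^{3/2}a_1T}.
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thmupper} and Lemma \ref{lemfast} to $(C,A)$ and $(B^\top,A^\top)$. Then use (\ref{defc}), the monotonicity of $\kappa$ and of the Gramians, and $\prod_i\sigma_{T,i}^2=\det P_T\det Q_T$.
\end{proof}

Inserted into (\ref{redmann}), the corollary gives an error bound for time-limited BT whose constant requires no Gramian. By Lemma \ref{lemV}(ii), lower estimates of the decay rates are enough to evaluate it.

\section{Lower bound for $c_T$ in the case of real eigenvalues}\label{seclower}

We now show that $V$ is attained, to the accuracy stated in (\ref{main}), by every single-output system with real eigenvalues.

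\begin{theorem}\label{thmlower}
Let $(C,A)$ be a real observable pair with $p=1$ and eigenvalues $-a_1,\dots,-a_n<0$. For all $T,\beta>0$,
\begin{equation}\label{lower}
\kappa(T)\ge\sum_{j=1}^n\Big(\sqrt{a_j^2+\beta^2}-a_j\Big)-\frac{T\beta^2}4-\frac\beta2.
\end{equation}
\end{theorem}
\begin{proof}
Let $\phi$ be the optimal predictor (\ref{optpred}). It is real and smooth, and $\|\phi\|^2=\phi(0)=\kappa:=\kappa(T)$. Put
\[
\Pi(s):=1-\int_0^T\e^{-st}\phi(t)\,dt,\qquad E(\omega):=|\Pi(\ii\omega)|^2.
\]
The predictor equation says that $C\,\Pi(A)=0$, so $\Pi(A)=0$ by observability. As $p=1$, the minimal polynomial of $A$ is $w$. Hence $\Pi/w$ is entire.

Integration by parts shows that $\Pi(s)=1-(\kappa-\phi(T)\e^{-sT})/s+O(|s|^{-2})$ in $\re s\ge0$. Thus $E-1$ and $\log E$ are both of the form $-2\phi(T)\sin(\omega T)/\omega+O(\omega^{-2})$, and their integrals over $\R$ exist as improper integrals. We claim that
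\begin{equation}\label{twoint}
\int_\R(E-1)\,d\omega=0,\qquad\frac1{2\pi}\int_\R\log E\,d\omega\ge-\kappa.
\end{equation}
By Plancherel's theorem and Fourier inversion at the jump of $\phi$ at zero, the first integral equals $2\pi(\|\phi\|^2-\phi(0))=0$. For the second, Lemma \ref{poisson} gives
\[
x\log|\Pi(x)|\le\frac1{2\pi}\int_\R\frac{x^2}{x^2+\omega^2}\log E(\omega)\,d\omega.
\]
As $x\to\infty$, the left side tends to $-\kappa$. On the right, we may pass to the limit by Abel's test, since the kernel is bounded by one and monotone in $|\omega|$. This proves (\ref{twoint}).

The function $\Pi(s)\Pi(-s)$ is even. Therefore
\[
R(z):=\Pi(s)\Pi(-s),\qquad s^2=z^2-\beta^2,
\]
defines an entire function of $z$. It is divisible by $\prod_j(z^2-\rho_j^2)$, where $\rho_j=\sqrt{a_j^2+\beta^2}$. One of the two values of $s$ satisfies $|s-z|\le\beta$, so $\e^{-Tz}R(z)$ is bounded in $\re z\ge0$. We apply Lemma \ref{poisson} to the logarithm of the modulus of $\e^{-Tz}R(z)\prod_j\frac{\rho_j+z}{\rho_j-z}$ at the point $\xi:=\sqrt{\beta^2-\omega^2}$, where $|\omega|<\beta$. Since $R(\xi)=E(\omega)$, we obtain
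\begin{equation}\label{gap}
\log E(\omega)\le T\xi-\sum_j\log\frac{\rho_j+\xi}{\rho_j-\xi}+\frac1\pi\int_\R\frac{\xi\,\log R(\ii k)}{\xi^2+k^2}\,dk.
\end{equation}
Here $R(\ii k)=E(\sqrt{k^2+\beta^2})$. With $\vartheta(k):=|k|/\sqrt{k^2+\beta^2}$, the substitution $\omega=\beta\sin t$ gives
\[
\int_{-\beta}^\beta\xi\,d\omega=\frac{\pi\beta^2}2,\quad\frac1\pi\int_{-\beta}^\beta\frac{\xi\,d\omega}{\xi^2+k^2}=1-\vartheta(k),\quad\int_{-\beta}^\beta\log\frac{\rho+\xi}{\rho-\xi}\,d\omega=2\pi\big(\rho-\sqrt{\rho^2-\beta^2}\big).
\]
In the last formula, both sides have the same derivative in $\rho>\beta$ and vanish at infinity. We integrate (\ref{gap}) over $(-\beta,\beta)$ and add the identity $\int_{|\omega|>\beta}\log E\,d\omega=\int_\R\vartheta(k)\log R(\ii k)\,dk$. In view of (\ref{twoint}), this yields
\[
-\kappa\le\frac{T\beta^2}4-\sum_j(\rho_j-a_j)+\frac1{2\pi}\int_\R\log R(\ii k)\,dk.
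\]
It remains to show that the last integral is at most $\pi\beta$. We use $\log R\le\vartheta R-1-\log\vartheta$, together with $-\int_\R\log\vartheta\,dk=\pi\beta$ and $\int_\R(1-\vartheta)\,dk=2\beta$. The first identity in (\ref{twoint}) gives
\[
\int_\R\big(\vartheta(k)R(\ii k)-1\big)\,dk=\int_{|\omega|>\beta}(E-1)\,d\omega-2\beta=-\int_{-\beta}^\beta E\,d\omega\le0,
\]
and (\ref{lower}) follows.
\end{proof}

\begin{corollary}\label{corlower}
If the eigenvalues of $A$ are real and $\min\{m,p\}=1$, then the lower bound in \textup{(\ref{main})} holds for all $T,\eps>0$. For any $0<a_1\le\dots\le a_n$ and $0<\eps\le\frac12$, both bounds in \textup{(\ref{main})} hold for the supremum of $\log c_T$ over all systems \textup{(\ref{system})} of order $n$ with $\re\lambda_j\le-a_j$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thmlower} to $(C,A)$ or $(B^\top,A^\top)$ and use $\frac\beta2\le\frac{\eps T\beta^2}4+\frac1{4\eps T}$. For the supremum, the upper bound follows from Corollary \ref{corupper} and Lemma \ref{lemV}(ii). The lower bound is provided by a minimal realization of $\prod_j(s+a_j)^{-1}$.
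\end{proof}

\begin{remark}
Neither assumption in the lower bound can be dropped. If all rates equal $\alpha$ and $\alpha T$ is fixed, this bound grows like $n^2$. On the other hand, $A=-\alpha I$ and $B=C=I$ give $\log c_T=\alpha T/(\e^{2\alpha T}-1)\le\frac12$. For one input, one output and eigenvalues $-\alpha+\ii\omega_j$ whose mutual distances tend to infinity, the modes become orthogonal, and $\log c_T$ tends to $n$ times this value.
\end{remark}

\section{Examples}\label{secexamples}

We evaluate (\ref{main}) in two situations where $V$ can be found by hand.

\smallskip
\emph{A given stability margin.} If all $a_j$ equal $\alpha$, then Lemma \ref{lemV}(i) gives $TV(T)=(n-\alpha T/2)_+^2$. Replacing the argument of $V$ by $(1\pm\eps)T$ changes this by $O(\eps n^2)$. We take $\eps=n^{-1/2}$ in Corollary \ref{corlower}. Over all systems (\ref{system}) of order $n\ge4$ with $\re\lambda_j\le-\alpha$, we obtain
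\begin{equation}\label{margin}
\sup\log c_T=\frac12\Big(n-\frac{\alpha T}2\Big)_+^2+O\big(n^{3/2}\log^2n\big),
\end{equation}
uniformly in $\alpha$ and $T$. A Jordan block with one input and one output attains this value up to the error term. For such a block and $T=\theta T_*$ with fixed $\theta<1$, we get $\log c_T\sim\frac12(1-\theta)^2n^2$ as $n\to\infty$. For fixed $\theta>1$, Corollary \ref{corupper} bounds $c_{\theta T_*}$ uniformly over all systems of all orders. In this sense, the threshold $T_*$ is sharp.

\smallskip
\emph{The heat equation.} Let $a_j=\pi^2j^2$ for $j=1,\dots,n$, as for a modal discretization of the heat equation on the unit interval with Dirichlet conditions. Then $T_*<\frac13$ for all $n$. The substitution $\beta=v/T^2$ gives
\[
T^3V(T)=\max_{v\ge0}\Big\{T\sum_{j=1}^ng\big(\pi^2(jT)^2,v\big)-\frac{v^2}4\Big\}.
\]
The first term is a lower Riemann sum of
\[
\int_0^\infty g(\pi^2x^2,v)\,dx=\ell\,v^{3/2},\qquad\ell:=\frac1\pi\int_0^\infty\big(\sqrt{1+x^4}-x^2\big)dx=\frac{\Gamma(1/4)^2}{6\pi^{3/2}},
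\]
and it converges to this integral if $T\to0$ and $nT\to\infty$. Hence $T^3V(T)$ is at most $\max_v\{\ell v^{3/2}-v^2/4\}=27\ell^4/4$, and it tends to this value in the same limit. For each $T>0$, the constant $c_T$ is therefore bounded independently of $n$, $B$ and $C$. If the eigenvalues are $-\pi^2j^2$ and $\min\{m,p\}=1$, then passing to the limit in (\ref{main}) and letting $\eps\to0$ afterwards gives
\[
\log c_T\sim\frac{\Gamma(1/4)^8}{384\,\pi^6\,T^2}\approx\frac{0.0809}{T^2}\qquad(T\to0,\ nT\to\infty).
\]

\section{Conclusions}

For given decay rates, we determined the worst case of the constant in the $L^2_T$-error bound for time-limited BT, up to a relative change $\eps$ of the horizon and a factor depending only on $\eps$. To this accuracy, oscillating modes and additional inputs or outputs cannot make the constant larger than it is for a single-input single-output system with real eigenvalues. The requirement that $T$ be large enough becomes $T\ge\theta T_*$ with a fixed $\theta>1$.

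We have not shown that real eigenvalues are exactly extremal, and we do not claim that the dependence on $\eps$ in (\ref{main}) is optimal. Finally, a large value of $c_T$ limits what (\ref{redmann}) can certify, but it does not imply that the reduced model is inaccurate.

\appendix
\section{Auxiliary results}

We collect the three classical facts used above. For the first one, and for the elementary properties of subharmonic functions, see \cite{Ran}. It is applied in other half-planes by translation and reflection.

\begin{lemma}[Poisson inequality]\label{poisson}
Let $U:\{\re z\ge0\}\to[-\infty,\infty)$ be continuous, bounded above and subharmonic in the interior. Then, for $x>0$,
\[
U(x+\ii\omega)\le\frac1\pi\int_\R\frac{x\,U(\ii k)}{x^2+(\omega-k)^2}\,dk.
\]
If $U\ge0$, integration in $\omega$ gives $\int_\R U(x+\ii\omega)\,d\omega\le\int_\R U(\ii\omega)\,d\omega$.
\end{lemma}

\begin{lemma}[Rotfel'd's inequality, see \cite{SS}]\label{rotfeld}
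For matrices $X,X'$ of the same size and $|X|:=(X^*X)^{1/2}$, we have $\det(I+|X+X'|)\le\det(I+|X|)\det(I+|X'|)$.
\end{lemma}

\begin{lemma}[Riccati equation, see \cite{LR}]\label{riccati}
If $(C,M)$ is observable and $q>0$, then $MY+YM^*-YC^*CY+q^2I=0$ has a Hermitian solution $Y\ge0$ for which $M-YC^*C$ is Hurwitz.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{DW} A.~B. Dieker and J.~Warren, On the largest-eigenvalue process for generalized Wishart random matrices, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 6 (2009), 369--376.
\bibitem{Erd} T.~Erd\'elyi, Inequalities for exponential sums, arXiv:1602.02315, 2016.
\bibitem{GJ} W.~Gawronski and J.-N. Juang, Model reduction in limited time and frequency intervals, \emph{Internat. J. Systems Sci.} 21 (1990), 349--376.
\bibitem{Kue} P.~K\"urschner, Balanced truncation model order reduction in limited time intervals for large systems, arXiv:1707.02839, 2017.
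\bibitem{LSV} M.~Lachance, E.~B. Saff and R.~S. Varga, Inequalities for polynomials with a prescribed zero, \emph{Math. Z.} 168 (1979), 105--116.
\bibitem{LR} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press, 1995.
\bibitem{DK} I.~Pontes Duff and P.~K\"urschner, Numerical computation and new output bounds for time-limited balanced truncation of discrete-time systems, arXiv:1902.01652, 2019.
\bibitem{Ran} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{Red} M.~Redmann, An $L^2_T$-error bound for time-limited balanced truncation, arXiv:1907.05478, 2019.
\bibitem{RK} M.~Redmann and P.~K\"urschner, An $\mathcal H_2$-type error bound for time-limited balanced truncation, arXiv:1710.07572, 2017.
\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{SS} E.~Seiler and B.~Simon, An inequality among determinants, \emph{Proc. Nat. Acad. Sci. USA} 72 (1975), 3277--3278.
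\bibitem{TZ} E.~Tr\'elat and E.~Zuazua, Two-term small-time spectral expansions for controllability Gramians, arXiv:2609.37077, 2026.
\bibitem{VMB} P.~Vivo, S.~N. Majumdar and O.~Bohigas, Large deviations of the maximum eigenvalue in Wishart random matrices, \emph{J. Phys. A} 40 (2007), 4317--4337.
\bibitem{Zha} R.~Zhang, Optimal extrapolation bounds for sparse Fourier sums, arXiv:2607.10501, 2026.
\end{thebibliography}

\end{document}
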